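\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\E{{\rm E}}
\def\N{{\rm N}}
\def\R{{\mathbb R}}
\def\Id{{\bf I}}
\def\cU{{\mathcal U}}
\def\cC{{\mathcal C}}
\def\cJ{{\mathcal J}}
\def\cS{{\mathcal S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Worst-Case Jackknife Inference with Two-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one-way clustering, the cluster jackknife is never biased downward,
and its $t$-statistic has Cauchy-bounded tails under normality. We show
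that neither property survives a second clustering dimension. In almost
every regression with three continuous regressors that vary within all
intersections, with or without fixed effects, an estimate and its
omit-one-cluster versions can have any positive definite variance matrix
whatsoever. The two-term, three-term, and max-se jackknife tests
therefore have worst-case size one at every critical value, however
numerous the clusters. This happens even in designs where the
conventional two-term estimator has almost no downward bias. If the
disturbances are instead built from latent shocks in each dimension, the
max-se test with critical value $c$ has size at most
$(2/\pi)\arcsin(1/c)$ under normality, and this bound is nearly
attained. Finally, we construct a two-way variance estimator that is
nonnegative, is never biased downward, and satisfies a similar tail bound
without any latent structure. It allows for two-way fixed effects and
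does not double-count the intersections.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two-way cluster-robust variance estimators (CRVEs) go back to
\citet{MH}, \citet{CGM}, and \citet{Thompson}. They are popular because
they assume so little: two disturbances may be correlated in any way if
they share a cluster, and they are uncorrelated otherwise. Most of the
supporting theory assumes more, namely that the data are generated by
independent shocks attached to the clusters and their intersections; see
\citet{DDG21,DDG25}, \citet{MNW21}, \citet{Menzel}, and \citet{HLSW}.
\citet{Yap} obtains the usual asymptotic results without such shocks,
which suggests that the distinction is a technical one.

For one-way clustering, there is also a finite-sample theory, and it
favors the jackknife. In the tradition of \citet{ES}, \citet{Hansen}
proves that the cluster jackknife is never biased downward, whatever the
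regressors and the intra-cluster covariances. He also proves that, with
normal disturbances, its $t$-statistic has tails no heavier than Cauchy.
Conventional CRVEs have neither property. \citet{MNW24}, henceforth MNW,
extend the cluster jackknife to two dimensions, prove that it is
consistent, and recommend the largest of three jackknife standard errors,
which they call the max-se procedure. In their Section~4.2, they argue
informally that Hansen's results should largely carry over. In their
Section~3, they ask whether degrees-of-freedom corrections like that of
\citet{BM} can be found for the two-way case.

We know of few finite-sample results that bear on these questions.
\citet{LeMinh} shows that a row-column jackknife is conservative for
$U$-statistics of exchangeable arrays. \citet{TLSD} obtain a conservative
two-way CRVE for two-sided randomized experiments without covariates. For
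general regressors, \citet{JM} study a minimum norm quadratic estimator
that is unbiased when the null hypothesis is imposed; see also
\citet{Chen}. That estimator is not constrained to be nonnegative, and
the tests based on it are justified asymptotically. In this paper, we
develop the two-way counterpart of Hansen's theory. It turns out that the
latent shocks decide whether the jackknife has any guarantee at all.

In Section~\ref{sec:model}, we describe the two models of two-way
clustering. Section~\ref{sec:fail} contains our main result. Without
latent shocks, and for almost every design in a large class, two-way
clustering places \emph{no restriction} on the joint variance matrix of
an estimate and its omit-one-cluster versions. Every confidence interval
whose width is computed from the differences between them has worst-case
coverage zero. Size-one results for generic designs are known for
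autocorrelation-robust tests \citep{PP}, where the disturbances can
concentrate near the span of the regressors. The mechanism here is
different, and it depends on the leverage adjustment that the jackknife
makes.

In Section~\ref{sec:comp}, we show that latent shocks restore the
guarantee. The max-se test then satisfies almost the same bound as the
one-way test. The bound is nearly attained even when there are many
clusters with little leverage, so that no useful degrees-of-freedom
correction can guarantee size. In Section~\ref{sec:conv}, we show that
Hansen's ranking of the jackknife above the conventional CRVE can be
completely reversed. In Section~\ref{sec:new}, we propose a CRVE that has
Hansen-type guarantees without latent shocks. Section~\ref{sec:conc}
concludes. The proofs are in the appendices.

\section{Two Models of Two-Way Clustering}
\label{sec:model}

We work with the regression
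\begin{equation}
\label{model}
y=X\beta+u,\qquad \E(u)=0,\qquad \Var(u)=\Omega,
\end{equation}
where the $N\times k$ matrix $X$ is treated as fixed. Each observation
belongs to one of $G$ row clusters, indexed by $g$, and one of $H$ column
clusters, indexed by $h$. The set of all $G+H$ clusters is $\cJ$.
Intersection $gh$ has $N_{gh}$ observations. Subscripts $g$, $h$, and
$gh$ on a data vector or matrix select the corresponding observations,
and $X_{(j)}$ is $X$ with the observations in $j$ replaced by zeros. We
write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, $A^+$ for the Moore--Penrose inverse, and $\iota$ for
a vector of ones. The parameter of interest is $\theta=a^\top\beta$, with
$a\ne0$.

\begin{assumption}
\label{as:est}
For every $j\in\cJ$, the vector $a$ lies in $\col(X_{(j)}^\top)$.
\end{assumption}

This says that $\theta$ remains estimable when any one cluster is
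omitted. It permits cluster fixed effects. The OLS estimator is
$\hat\theta=w^\top y$, where $w=X(X^\top X)^+a$, and its variance is
$V=w^\top\Omega w$. Replacing $X$ by $X_{(j)}$ gives the unbiased
estimator $\hat\theta^{(j)}=w^{(j)\top}y$. Let
$\Delta_j=\hat\theta-\hat\theta^{(j)}$. The one-way jackknife CRVEs are
\[
\hat V_G=\sum_g\Delta_g^2,\qquad \hat V_H=\sum_h\Delta_h^2,\qquad
\hat V_I=\sum_{g,h}\Delta_{gh}^2,
\]
and the two-term, three-term, and max-se estimators of MNW are
\begin{equation}
\label{three}
\hat V^{(2)}=\hat V_G+\hat V_H,\qquad
\hat V^{(3)}=\hat V^{(2)}-\hat V_I,\qquad
\hat V^{(\max)}=\max\{\hat V_G,\hat V_H,\hat V^{(3)}\}.
\end{equation}
Like \citet{Hansen}, we leave out the factors $(G-1)/G$ and so on.
Including them does not affect Theorem~\ref{th:fail}, and it replaces $c$
by $c(1-1/\min\{G,H\})^{1/2}$ in the upper bound of
Theorem~\ref{th:comp}(ii). We will also need the infeasible estimators
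$V_G^\circ=\sum_g(w_g^\top u_g)^2$, $V_H^\circ=\sum_h(w_h^\top u_h)^2$,
and $V_I^\circ=\sum_{g,h}(w_{gh}^\top u_{gh})^2$.

We consider two classes of positive semidefinite matrices $\Omega$,
always with $V>0$.
\begin{itemize}
\item The \emph{unrestricted model} $\cU$ requires only that
$\Omega_{ii'}=0$ when observations $i$ and $i'$ share no cluster. This is
the model of \citet{CGM} and MNW. It implies that
$V=\E(V_G^\circ+V_H^\circ-V_I^\circ)$.
\item The \emph{component model} $\cC$ requires that
$\Omega=\Omega_G+\Omega_H$, where both terms are positive semidefinite,
$\Omega_G$ is block diagonal by row cluster, and $\Omega_H$ is block
diagonal by column cluster.
\end{itemize}
The class $\cC$ covers every model of the form
$u_{gh}=f_{gh}(\xi_g,\xi_h,\xi_{gh})$ with independent shocks and
arbitrary functions $f_{gh}$. To see this, split $u$ into its expectation
given the column shocks and a remainder. In particular, $\cC$ covers the
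factor model used in the simulations of MNW. It is strictly smaller than
$\cU$ as soon as two row clusters and two column clusters have four
non-empty intersections, because the pattern of zeros is then not chordal
\citep{AHMR,DY}.

For a variance estimator $\hat V$, a critical value $c$, and a class
$\mathcal A$, define
\[
\Size_{\mathcal A}(\hat V,c)=\sup_{\Omega\in\mathcal A}
\Pr\big((\hat\theta-\theta)^2>c^2\hat V\big),\qquad u\sim\N(0,\Omega).
\]
A negative variance estimate thus counts as a rejection. The design is
held fixed in this supremum. Under normality, sets of observations that
share no cluster are independent in both models.

Finally, let $\rho^2$ be the larger of $\E(\hat V_G)/V$ and
$\E(\hat V_H)/V$ when $\Omega=\Id$. This number depends only on the
design. It is close to one whenever the one-way jackknife CRVEs are nearly
unbiased with independent, homoskedastic disturbances.

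\section{Properties of the Two-Way Cluster Jackknife}
\label{sec:prop}

\subsection{Failure in the Unrestricted Model}
\label{sec:fail}

Partition $X=[Z\;\;D]$ and $a^\top=(a_Z^\top,a_D^\top)$, where $Z$ has
three columns. The matrix $D$ contains all other regressors, if there are
any.

\begin{assumption}
\label{as:rich}
The following conditions hold.
\begin{itemize}
\item[(a)] $G\ge4$ and $H\ge4$.
\item[(b)] $N_{gh}\ge\rank(D_{gh})+3$ for all $g$ and $h$.
\item[(c)] $a_D\in\col(D_{(j)}^\top)$ for all $j\in\cJ$.
\end{itemize}
\end{assumption}

Part~(b) leaves room for $Z$ to vary within each intersection. If $D$
consists of two-way fixed effects and other variables that are constant
within intersections, four observations per intersection suffice.
Part~(c) is Assumption~\ref{as:est} for the regression on $D$ alone, and
it is automatic when $\theta$ is a coefficient on $Z$. But $\theta$ may
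equally well be the coefficient on a state-by-year treatment dummy, with
$Z$ holding three individual-level controls.

Let $\hat\tau$ be the vector that stacks $\hat\theta$ and the
$\hat\theta^{(j)}$, and let $\Delta$ stack the $\Delta_j$, for $j\in\cJ$.

\begin{theorem}
\label{th:fail}
Fix the clusters, $D$, and $a$ so that Assumption~\ref{as:rich} holds.
For Lebesgue-almost every $Z\in\R^{N\times3}$, Assumption~\ref{as:est}
and the following statements hold.
\begin{itemize}
\item[(i)] For every positive definite matrix $\Gamma$ of order $1+G+H$,
there is a positive definite $\Omega\in\cU$ for which
$\Var(\hat\tau)=\Gamma$.
\item[(ii)] There are $\Omega\in\cU$ for which $V$ is arbitrarily large
while $\Var(\Delta)$ is exactly what it is when $\Omega=\Id$. In
particular, $\inf_{\Omega\in\cU}\E(\hat V^{(2)})/V=0$.
\item[(iii)] With normal disturbances,
$\inf_{\Omega\in\cU}\Pr\big(|\hat\theta-\theta|\le\psi(\Delta)\big)=0$
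for every Borel function $\psi:\R^{G+H}\to[0,\infty)$. In particular, for
every $c>0$,
\[
\Size_\cU(\hat V^{(2)},c)=\Size_\cU(\hat V^{(3)},c)
=\Size_\cU(\hat V^{(\max)},c)=1 .
\]
\end{itemize}
\end{theorem}

Theorem~\ref{th:fail} is proved in Appendix~\ref{app:fail}, where
Lemma~\ref{lem:gen} lists explicit conditions on $Z$ that can be checked
for any dataset. The theorem needs no influential cluster and no
variation in cluster sizes. For example, it applies with probability one
to the equal-size simulation design of MNW, which has $G=15$, $H=12$, ten
regressors, and two-way fixed effects. By part~(iii), the problem cannot
be cured by a larger critical value or by another way of combining the
row and column deviations. By part~(ii), those deviations need give no
warning.

The idea of the proof is as follows. Omitting cluster $j$ changes the
direction $d_j\in\R^3$ in which the estimator reads the scores of $Z$.
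Within each cluster, there are disturbances that have no effect on
$\hat\tau$. When the $d_j$ are in general position, a fact about
intersecting lines in $\R^3$ shows that these disturbances are so
plentiful that adding them makes positive semidefiniteness of $\Omega$
irrelevant. Only the zeros in $\Omega$ are left to constrain
$\Var(\hat\tau)$, and they turn out to impose nothing. All that matters
is that the $d_j$ differ, however slightly.

There is no conflict with the consistency theorem of MNW, because the
unfavorable matrices are tailored to the design and are badly conditioned
when $\rho$ is near one. Indeed, $w-w^{(j)}$ equals $w$ on cluster $j$,
and the squared norms of its parts outside $j$ sum to at most
$2(\rho^2-1)\|w\|^2$. Since $\E(V_G^\circ+V_H^\circ)\ge V$, the triangle
inequality gives
\[
\big(\E\hat V^{(2)}\big)^{1/2}\ge
V^{1/2}-\big(2(\rho^2-1)\|\Omega\|\|w\|^2\big)^{1/2}.
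\]
Thus some restriction on $\Omega$ is sufficient. Theorem~\ref{th:fail}
shows that some restriction is also necessary, which is not so with
one-way clustering.

\subsection{Size of the Max-se Test in the Component Model}
\label{sec:comp}

\begin{theorem}
\label{th:comp}
Suppose that Assumption~\ref{as:est} holds.
\begin{itemize}
\item[(i)] $\E(\hat V^{(2)})\ge V$ for every $\Omega\in\cC$.
\item[(ii)] For every $c\ge1$,
\[
\Size_\cC(\hat V^{(\max)},c)\le\frac2\pi\arcsin\frac1c .
\]
\item[(iii)] Under Assumption~\ref{as:rich}, for almost every $Z$ and
every $c>0$,
\[
\Size_\cC(\hat V^{(\max)},c)\ge\frac2\pi\arctan\frac1{\rho c}
\qquad\text{and}\qquad \Size_\cC(\hat V^{(3)},c)=1 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:comp}. Parts~(i) and~(ii) allow any
regressors, cluster sizes, and pattern of empty intersections. Part~(i)
is just Hansen's argument applied to each component. Part~(ii) needs a
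new inequality, because part~(i) only guarantees that
$\E(\hat V^{(\max)})\ge V/2$, which would cost a factor of $\sqrt2$ in
the critical value. In fact, the second dimension costs almost nothing.
The critical value that guarantees size $.05$ is $12.75$, compared with
Hansen's $12.71$. Since the three-term test has size one, taking the
maximum is essential. This provides a finite-sample justification for the
procedure that MNW recommend.

Part~(iii) also limits what a degrees-of-freedom correction can achieve.
Any critical value that depends only on the design and guarantees size
$.05$ over $\cC$ must exceed $12.7/\rho$. When $\rho$ is near one, the
worst-case size at $c=1.96$ is between about $.30$ and $.34$, no matter
how large $G$ and $H$ are. In contrast, for a balanced mean with one-way
clustering, the $t(G-1)$ distribution controls size at the $.05$ level
under arbitrary heterogeneity \citep{IM}.

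\subsection{Comparison with the Conventional CRVE}
\label{sec:conv}

Let $\hat u$ be the OLS residual vector. Apart from scalar factors that
exceed one, the conventional two-term CRVE is
\[
\hat V_1^{(2)}=\sum_g(w_g^\top\hat u_g)^2+\sum_h(w_h^\top\hat u_h)^2 .
\]
Let $L_G$ be the $G\times k$ matrix with rows $w_g^\top X_g$, and define
$L_H$ in the same way. Let $\ell$ be the largest diagonal element of the
orthogonal projections onto $\col(L_G)$ and $\col(L_H)$.

\begin{theorem}
\label{th:conv}
The following statements hold.
\begin{itemize}
\item[(i)] If $\ell\le1/2$, then $\E(\hat V_1^{(2)})\ge(1-\ell)^2V$ for
every $\Omega\in\cU$.
\item[(ii)] For every $\varepsilon>0$, there is a set of designs with
positive Lebesgue measure on which $\ell<\varepsilon$ and the conclusions
of Theorem~\ref{th:fail} hold.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. There are therefore designs in
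which the worst-case downward bias is below $1\%$ for the conventional
two-term CRVE and equal to $100\%$ for the jackknife one. This cannot
happen with one-way clustering. It is not a reason to prefer the
conventional CRVE in general. With many regressors or two-way fixed
effects, $\ell$ will often exceed $1/2$, and then part~(i) says nothing.

\section{A Two-Way CRVE That Is Never Biased Downward}
\label{sec:new}

A \emph{split} assigns a sign $\epsilon_g=\pm1$ to every row cluster and
a sign $\delta_h=\pm1$ to every column cluster. It divides the sample
into four quadrants. Let $S_G$ and $S_H$ be the $N\times N$ diagonal
matrices that contain the row and column signs of the observations, and
let $S_I=S_GS_H$. Because
$(1-\epsilon_g\epsilon_{g'})(1-\delta_h\delta_{h'})=0$ whenever $g=g'$ or
$h=h'$, every split satisfies
\begin{equation}
\label{ident}
\Omega=S_G\Omega S_G+S_H\Omega S_H-S_I\Omega S_I
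\qquad\text{for all }\Omega\in\cU .
\end{equation}
To exploit \eqref{ident}, we must remove $X\beta$ using the \emph{same}
weights in all three terms. The jackknife uses different ones.

Let $M_*$ project orthogonally off the columns of
$[S_GX\;\;S_HX\;\;S_IX]$. Let $\E^*$ denote the average over a chosen
distribution of splits, which must not depend on $y$, and let
$\bar M=\E^*(M_*)$.

\begin{assumption}
\label{as:split}
The vector $w$ lies in $\col(\bar M)$.
\end{assumption}

This condition involves only the design. We show in
Appendix~\ref{app:new} that it holds whenever positive weight is given to
the split with all signs positive and to one split for which $\theta$ is
estimable from each quadrant alone. In a basic difference-in-differences
regression, it is enough to have two treated and two control states, each
observed in two periods before and two periods after treatment.

Define
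\begin{equation}
\label{new}
v_*=M_*\bar M^+w,\qquad
\tilde V_J=\E^*\big((v_*^\top S_Jy)^2\big)\quad\text{for }J\in\{G,H,I\},
\end{equation}
and form $\tilde V^{(2)}$, $\tilde V^{(3)}$, and $\tilde V^{(\max)}$ from
these as in \eqref{three}. The estimator that we propose is
$\tilde V^{(\max)}$. It is nonnegative, does not depend on $\beta$, and
is invariant to reparametrizations of the model. The factor $\bar M^+$
makes the weights $v_*$ average exactly to the OLS weights. How much they
vary is measured by
\[
\kappa=\E^*\|v_*-w\|^2/\|w\|^2=w^\top\bar M^+w/\|w\|^2-1 .
\]
The construction draws on half-sample replication \citep{McCarthy} and on
the device of projecting off transformed copies of the regressors, which
\citet{Guan} uses for permutation tests.

To bound $\kappa$, we consider two cases. In the first, there are no
fixed effects, and we set $\eta_0=0$. In the second, there are fixed
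effects in both dimensions, $\theta$ does not involve them, no
intersection is empty, and we set
\[
\eta_0=\frac{\max_{g,h}N_{gh}}{\min_{g,h}N_{gh}}
\Big(\frac1{G-1}+\frac1{H-1}\Big).
\]
In both cases, let the $N\times p$ matrix $U$ be an orthonormal basis for
the remaining regressors after any fixed effects have been partialed out.
The largest cluster leverage is $\lambda=\max_{j\in\cJ}\|U_j^\top U_j\|$.

\begin{theorem}
\label{th:new}
Parts~(i)--(iii) below hold under Assumption~\ref{as:split}.
\begin{itemize}
\item[(i)] For every $\Omega\in\cU$,
\[
\E(\tilde V^{(\max)})\ge\E(\tilde V^{(3)})
=V+\E^*\big((v_*-w)^\top\Omega(v_*-w)\big)\ge V .
\]
\item[(ii)] For every $c\ge1$, both $\Size_\cU(\tilde V^{(2)},c)$ and
$\Size_\cU(\tilde V^{(\max)},\sqrt2\,c)$ are at most
$(2/\pi)\arcsin(1/c)$.
\item[(iii)] If all splits are equally likely, then
$\E|\tilde V_J-V_J^\circ|\le(2\sqrt\kappa+\kappa)\|\Omega\|\|w\|^2$ for
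$J\in\{G,H,I\}$.
\item[(iv)] In the two cases above, if all splits are equally likely and
$\eta=31p(\lambda+\eta_0)<1$, then Assumption~\ref{as:split} holds and
$\kappa\le\eta/(1-\eta)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:new}. Parts~(i) and~(ii) are the
guarantees that the jackknife loses. They need no condition on leverage
or on the number of regressors. Parts~(iii) and~(iv) show that they cost
nothing to first order in regular cases. If $\eta\to0$ and
$\|\Omega\|\|w\|^2=O(V)$, then $\tilde V^{(3)}$ and $\tilde V^{(\max)}$
differ by $o_P(V)$ from their infeasible counterparts, and so they are
consistent whenever those are. This covers both weak dependence, where
$\Omega$ has a bounded condition number and two-term estimators
double-count, and the usual strongly clustered case, where $V$ and
$\|\Omega\|\|w\|^2$ are both of order $1/\min\{G,H\}$.

It is not necessary to enumerate all splits. Parts~(i) and~(ii) hold
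exactly for any list of $B$ splits that satisfies
Assumption~\ref{as:split}, including one drawn at random. They are
worst-case statements and are not meant to supply critical values for
routine use.

\section{Conclusions}
\label{sec:conc}

The usual definition of two-way clustering and the latent-shock model
lead to the same variance formula, but they have very different
implications for the jackknife. Under the former, omitting row and column
clusters may reveal nothing about the precision of an estimate. Under the
latter, the max-se jackknife test inherits the one-way guarantee almost
unchanged. Investigators who rely on the finite-sample robustness of the
two-way jackknife are therefore making an assumption that goes beyond
two-way clustering. The estimator in Section~\ref{sec:new} dispenses with
it.

Our results have some limits. Theorem~\ref{th:fail} needs regressors that
vary within every intersection, so it does not cover panels with one
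observation per intersection or samples with empty ones. It also does not
cover the eigenvalue correction of \citet{CGM}. Like Hansen's, our tail
bounds assume normality, although our results on bias do not. We have not
studied the new estimator by simulation, and the worst cases described
here do not contradict the good performance that MNW report for the
max-se jackknife in their experiments.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{th:fail}}
\label{app:fail}

Let $\tilde Z_{gh}$ be the residual from projecting $Z_{gh}$ on $D_{gh}$,
let $\tilde Z$ stack these matrices, and let
$A_{gh}=\tilde Z_{gh}^\top\tilde Z_{gh}$. By Assumption~\ref{as:rich}(b),
all the $A_{gh}$ are positive definite for almost every $Z$, and we
consider only such $Z$. Unless we write $j\in\cJ$, the index $j$ may here
also be an intersection, or $0$, meaning that nothing is omitted.

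Let $M_j$ project off $\col(D_{(j)})$, and let
$m_j=D_{(j)}(D_{(j)}^\top D_{(j)})^+a_D$. Within every intersection,
$\tilde Z$ is orthogonal to $D$, to $m_j$, and to $Z-\tilde Z$. Hence
$Z_{(j)}^\top M_jZ_{(j)}=K_j+B_j$, where $B_j$ is the sum of the $A_{gh}$
over the retained intersections and $K_j$ is positive semidefinite. Both
$K_j$ and $Z^\top m_j$ depend on $Z$ only through $Z-\tilde Z$. Define
\begin{equation}
\label{dj}
d_j=(K_j+B_j)^{-1}(a_Z-Z^\top m_j)\in\R^3 .
\end{equation}
The vector $m_j+M_jZ_{(j)}d_j$ lies in $\col(X_{(j)})$. By
Assumption~\ref{as:rich}(c), premultiplying it by $X_{(j)}^\top$ gives
$a$. Therefore Assumption~\ref{as:est} holds, this vector equals
$w^{(j)}$, and
\begin{equation}
\label{wj}
w^{(j)}-Z_{(j)}d_j\in\col(D_{(j)}).
\end{equation}

\begin{lemma}
\label{lem:gen}
For almost every $Z$:
\begin{itemize}
\item[(a)] all the $d_j$ are nonzero;
\item[(b)] any three of the $d_j$, $j\in\cJ$, are linearly independent;
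\item[(c)] no nonzero quadratic form on $\R^3$ vanishes at all six of the
$d_j$ for the first three row clusters and the first three column
clusters.
\end{itemize}
\end{lemma}

\begin{proof}
The affine function $a_Z-Z^\top m_j$ of $Z$ is not identically zero,
because either $a_Z\neq0$, or $a_D\neq0$ and hence $m_j\ne0$. This
gives~(a).

Conditions (b) and (c) require finitely many determinants to be nonzero.
Each is a nonzero polynomial in the vectors $d_j$ for some set $\cJ_0$ of
three row clusters and three column clusters. Each is also a rational
function of $Z$. It therefore suffices to show that $(d_j)_{j\in\cJ_0}$
ranges over a set with non-empty interior.

Fix $Z-\tilde Z$ so that (a) holds. As $\tilde Z$ varies, the $A_{gh}$
range independently over all positive definite matrices. We claim that
the linear map from symmetric matrices $(A_{gh})$ to $(B_j)_{j\in\cJ_0}$
is onto. If it were not, there would be numbers $t_j$, not all zero but
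zero outside $\cJ_0$, such that $\sum_jt_j-t_g-t_h=0$ for all $g,h$. By
Assumption~\ref{as:rich}(a), we can take both $g$ and $h$ outside
$\cJ_0$, which gives $\sum_jt_j=0$. Taking just one of them outside
$\cJ_0$ then gives $t_j=0$ for all $j$, a contradiction. Thus
$(B_j)_{j\in\cJ_0}$ ranges over an open set. Matrix inversion is an open
map, and so is multiplication of a symmetric matrix by a fixed nonzero
vector. The result now follows from \eqref{dj}.
\end{proof}

From now on, $Z$ satisfies (a)--(c). The next lemma uses the classical
geometry of doubly ruled quadrics. A similar condition governs the
rigidity of bipartite frameworks \citep{BR}.

\begin{lemma}
\label{lem:lines}
For each $j\in\cJ$, let $\mathcal L_j$ be a line in $\R^3$ with direction
$d_j$. If every $\mathcal L_g$ meets every $\mathcal L_h$, then all $G+H$
lines pass through one point.
\end{lemma}

\begin{proof}
Let $x_{gh}$ be the point where $\mathcal L_g$ meets $\mathcal L_h$.
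Polynomials of degree at most two on $\R^3$ form a space of dimension
ten, so some nonzero $f$ among them vanishes at the nine points $x_{gh}$
with $g,h\le3$. Suppose that these points are distinct. Then $f$ has
three zeros on each of the six lines and so vanishes on all of them. Its
homogeneous part of highest degree, which is linear or quadratic, then
vanishes at the six directions. This contradicts
Lemma~\ref{lem:gen}(b) or~(c).

So two of the nine points coincide. It follows that two lines from the
same dimension, say $\mathcal L_g$ and $\mathcal L_{g'}$, meet at a point
$x$. A line $\mathcal L_h$ that met both of them and missed $x$ would lie
in their plane, contrary to Lemma~\ref{lem:gen}(b). Hence every
$\mathcal L_h$ contains $x$. The same argument, applied to two of the
$\mathcal L_h$, shows that every line from the other dimension contains
$x$ as well.
\end{proof}

Let $\cS$ be the space of arrays $s=(s_{gh})$ with $s_{gh}\in\R^3$, and
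let $\cS_j$ consist of the arrays supported on cluster $j\in\cJ$. Write
$s_j$ for the sum of the $s_{gh}$ over $j$, with $s_0=0$, and $s_\bullet$
for their total. To each $s$ we associate the disturbance vector $u(s)$
with blocks $\tilde Z_{gh}A_{gh}^{-1}s_{gh}$. Then
$D_{gh}^\top u(s)_{gh}=0$ and $Z_{gh}^\top u(s)_{gh}=s_{gh}$, so
\eqref{wj} gives
\begin{equation}
\label{read}
w^{(j)\top}u(s)=d_j^\top(s_\bullet-s_j).
\end{equation}
Define $F:\cS\to\R^3\oplus\R^{\cJ}$ by
\[
Fs=s_\bullet+\sum_{j\in\cJ}(d_j^\top s_j)\,e_j,
\]
where the $e_j$ are the unit vectors of $\R^{\cJ}$. Call a symmetric
matrix $\Sigma$ on $\cS$ \emph{two-way} if its $(gh,g'h')$ block is zero
whenever $g\ne g'$ and $h\ne h'$. It need not be positive semidefinite.

\begin{lemma}
\label{lem:F}
The map $F$ has the following properties.
\begin{itemize}
\item[(a)] $F(\cS_g)$ is spanned by all the $e_h$ and the vectors
$x+(d_g^\top x)e_g$ for $x\in\R^3$. The same holds with the dimensions
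interchanged. In particular, $F$ is onto.
\item[(b)] The null space of $F$ is spanned by its intersections with the
$\cS_j$, $j\in\cJ$.
\item[(c)] Every symmetric matrix on $\R^3\oplus\R^{\cJ}$ equals
$F\Sigma F^\top$ for some two-way $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $s\in\cS_g$, we have
$Fs=s_\bullet+(d_g^\top s_\bullet)e_g+\sum_h(d_h^\top s_{gh})e_h$. The
numbers $d_h^\top s_{gh}$ can be chosen freely. Adding to each $s_{gh}$ a
vector orthogonal to $d_h$ leaves them unchanged and moves $s_\bullet$
anywhere, because two distinct planes span $\R^3$.

(b) Let $\phi\in\cS$ be orthogonal to $\cS_j\cap\ker F$ for every
$j\in\cJ$. We must show that $\phi\in\col(F^\top)$. Within $\cS_g$, the
null space is defined by $\sum_hs_{gh}=0$ and $d_h^\top s_{gh}=0$ for all
$h$, and similarly within $\cS_h$. Hence there are $\alpha_j\in\R^3$ and
scalars $t_{gh},t'_{gh}$ such that
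\[
\phi_{gh}=\alpha_g+t_{gh}d_h=\alpha_h+t'_{gh}d_g .
\]
The lines $\alpha_g+\R d_g$ and $\alpha_h+\R d_h$ therefore meet, at the
point $\alpha_g-t'_{gh}d_g=\alpha_h-t_{gh}d_h$. By Lemma~\ref{lem:lines},
this is the same point $x$ for all $g$ and $h$. Thus $t'_{gh}=t_g$
depends only on $g$, $t_{gh}=t_h$ depends only on $h$, and
$\phi_{gh}=x+t_gd_g+t_hd_h$. This says that
$\phi=F^\top(x+\sum_jt_je_j)$.

(c) The matrices $F\Sigma F^\top$ form a linear space that contains
$zz^\top$ for every $z\in F(\cS_j)$. It is enough to show that a
symmetric bilinear form $q$ that vanishes on each $F(\cS_j)$ is zero. By
part~(a), $q(e_h,e_{h'})=0$ for all $h,h'$, and
\[
q(x,e_h)+(d_g^\top x)\,q(e_g,e_h)=0\qquad\text{for all }x,g,h .
\]
So the vector $q(e_g,e_h)d_g$ does not depend on $g$. Since the $d_g$ are
not parallel, it is zero. Hence $q(e_g,e_h)=0$ and $q(x,e_h)=0$. By
symmetry, $q(e_g,e_{g'})=0$ and $q(x,e_g)=0$. Finally, evaluating $q$ at
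$x+(d_g^\top x)e_g$ gives $q(x,x)=0$.
\end{proof}

\subsubsection*{Proof of part~(i)}

By \eqref{read}, if $u=u(s)$, then $\hat\tau-\theta\iota=TFs$, where $T$
maps $x+\sum_jr_je_j$ to the vector with elements $d_0^\top x$ and
$d_j^\top x-r_j$ for $j\in\cJ$. Since $d_0\ne0$, $T$ is onto. Let
$\Gamma_0$ be the value of $\Var(\hat\tau)$ when $\Omega=\Id$, and choose
$\varepsilon>0$ so that $\Gamma-\varepsilon\Gamma_0$ is positive
definite. Because $T$ is onto, there is a positive definite $\Psi$ with
$T\Psi T^\top=\Gamma-\varepsilon\Gamma_0$.

By Lemma~\ref{lem:F}(c), $\Psi=F\Sigma_1F^\top$ for a two-way $\Sigma_1$.
By Lemma~\ref{lem:F}(b), $\ker F$ has a basis $z_1,\dots,z_n$ in which
each vector is supported on one cluster. Then
$\Sigma_0=\sum_iz_iz_i^\top$ is two-way and positive semidefinite, and
$F\Sigma_0=0$. Its null space is $\col(F^\top)$, on which $\Sigma_1$ is
positive definite.

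We now use Finsler's lemma \citep[see][]{Debreu}: if a symmetric matrix
$\Sigma_1$ is positive definite on the null space of a positive
semidefinite matrix $\Sigma_0$, then $\Sigma=\Sigma_1+t\Sigma_0$ is
positive definite for all large $t$. Fix such a $t$. Let
$s\sim\N(0,\Sigma)$ and $\zeta\sim\N(0,\Id)$ be independent, and set
$u=u(s)+\sqrt\varepsilon\,\zeta$. Its variance matrix is positive
definite and belongs to $\cU$, and
\[
\Var(\hat\tau)=TF\Sigma F^\top T^\top+\varepsilon\Gamma_0=\Gamma .
\]

\subsubsection*{Proof of parts~(ii) and~(iii)}

The matrix $\Gamma_0$ is positive definite because $TF$ is onto. Apply
part~(i) with $\Gamma=\Gamma_0+\sigma^2\iota\iota^\top$. Then
$V=\|w\|^2+\sigma^2$, while $\Var(\Delta)$ does not depend on $\sigma$.
This proves part~(ii). Under normality, $(\hat\theta,\Delta)$ is
distributed as $(\hat\theta_0+\sigma\xi,\Delta^0)$, where
$(\hat\theta_0,\Delta^0)$ has the distribution that holds when
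$\Omega=\Id$, and $\xi$ is an independent standard normal. Hence
$\Pr(|\hat\theta-\theta|\le\psi(\Delta))\to0$ as $\sigma\to\infty$. Taking
$\psi(\Delta)=c\|\Delta\|$ gives the size for $\hat V^{(2)}$, and neither
$\hat V^{(3)}$ nor $\hat V^{(\max)}$ exceeds $\hat V^{(2)}$. \qed

\section{Proof of Theorem~\ref{th:comp}}
\label{app:comp}

We begin with a tail bound. The reduction to independent chi-squared
variables at the start of its proof is standard in this literature; see
\citet{Hansen}. The term $2\sqrt{\sigma_2}$ is what allows us to handle
a maximum.

\begin{lemma}
\label{lem:tail}
Let $z\sim\N(0,\Id_n)$, let $b$ be a unit vector, and let $Q$ be positive
semidefinite with eigenvalues $q_i$. Put $\sigma_1=\sum_iq_i$ and
$\sigma_2=\sum_{i<i'}q_iq_{i'}$. If $c\ge1$ and
$\sigma_1+2\sqrt{\sigma_2}\ge c^2$, then
\[
\Pr\big((b^\top z)^2>z^\top Qz\big)\le\frac2\pi\arcsin\frac1c .
\]
\end{lemma}

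\begin{proof}
If $bb^\top-Q$ has no positive eigenvalue, the probability is zero.
Otherwise it has exactly one, say $\mu$. Write the others as
$-\mu\nu_2,\dots,-\mu\nu_n$, with $\nu_i\ge0$, and let
$K=\prod_i(1+\nu_i)$. The formula of \citet{Craig} states that
$\Pr(z_1^2>x)=(2/\pi)\int_0^{\pi/2}\exp(-x/(2\sin^2\varphi))\,d\varphi$
for $x\ge0$. The probability in question is therefore
\[
\Pr\Big(z_1^2>\sum_{i\ge2}\nu_iz_i^2\Big)
=\frac2\pi\int_0^{\pi/2}\prod_{i\ge2}
\Big(1+\frac{\nu_i}{\sin^2\varphi}\Big)^{-1/2}d\varphi .
\]
Expanding the product shows that $\prod_i(1+\nu_ix)\ge1+(K-1)x$ for
$x\ge1$. So the probability is at most its value when there is a single
weight $K-1$, which is the Cauchy probability
$(2/\pi)\arcsin(K^{-1/2})$.

It remains to show that $K\ge c^2$. For $x>0$, the two ways of computing
$\det(x\Id+Q-bb^\top)$ give
\[
(x-\mu)\prod_{i\ge2}(x+\mu\nu_i)
=\det(x\Id+Q)\big(1-b^\top(x\Id+Q)^{-1}b\big).
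\]
Let $A=\mu\Id+Q$. Setting $x=\mu$ gives $b^\top A^{-1}b=1$, and hence
$b^\top A^{-2}b\ge1$ by the Cauchy--Schwarz inequality. Differentiating
at $x=\mu$ gives $\mu^{n-1}K=\det(A)\,b^\top A^{-2}b\ge\det(A)$.
Therefore
\[
K\ge\mu\det(\Id+Q/\mu)\ge\mu+\sigma_1+\sigma_2/\mu
\ge\sigma_1+2\sqrt{\sigma_2}\ge c^2. \qedhere
\]
\end{proof}

\subsubsection*{Proof of part~(i)}

Let $R_G$ have rows $(w-w^{(g)})^\top$, so that $\hat V_G=\|R_Gu\|^2$,
and define $R_H$ similarly. The vector $w-w^{(g)}$ agrees with $w$ on
cluster $g$, and $\Omega_G$ is block diagonal and positive semidefinite.
Keeping only block $g$ in the $g$th term gives the first of
\begin{equation}
\label{oneway}
\|R_G\Omega_G^{1/2}\|_F^2\ge w^\top\Omega_Gw,\qquad
\|R_H\Omega_H^{1/2}\|_F^2\ge w^\top\Omega_Hw,
\end{equation}
and the second follows in the same way. The left-hand sides are at most
$\E(\hat V_G)$ and $\E(\hat V_H)$, and the right-hand sides sum to $V$.

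\subsubsection*{Proof of part~(ii)}

Normalize $V=1$, and let $\gamma_J=(w^\top\Omega_Jw)^{1/2}$, so that
$\gamma_G^2+\gamma_H^2=1$. Write $u=[\Omega_G^{1/2}\;\;\Omega_H^{1/2}]z$
with $z\sim\N(0,\Id_{2N})$. Then $\hat\theta-\theta=b^\top z$ for a unit
vector $b$, and
\[
c^2\hat V^{(\max)}\ge c^2(\gamma_G^2\hat V_G+\gamma_H^2\hat V_H)=\|Cz\|^2,
\qquad
C=c\begin{pmatrix}
\gamma_GR_G\Omega_G^{1/2}&\gamma_GR_G\Omega_H^{1/2}\\
\gamma_HR_H\Omega_G^{1/2}&\gamma_HR_H\Omega_H^{1/2}
\end{pmatrix}.
\]
Denote the four blocks by $C^{11},C^{12},C^{21},C^{22}$ and their
Frobenius norms by $f_{11},f_{12},f_{21},f_{22}$. By \eqref{oneway},
$f_{11}+f_{22}\ge c\gamma_G^2+c\gamma_H^2=c$.

Let $Q=C^\top C$. Then $\sigma_1=f_{11}^2+f_{12}^2+f_{21}^2+f_{22}^2$. By
the Cauchy--Binet formula, $\sigma_2$ is the sum of the squared
$2\times2$ minors of $C$. These include the minors
$C^{11}_{gi}C^{22}_{hi'}-C^{12}_{gi'}C^{21}_{hi}$. As an array indexed by
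$(g,h,i,i')$, they are the difference of two arrays with norms
$f_{11}f_{22}$ and $f_{12}f_{21}$. Hence
$\sqrt{\sigma_2}\ge f_{11}f_{22}-f_{12}f_{21}$, and
\[
\sigma_1+2\sqrt{\sigma_2}\ge(f_{11}+f_{22})^2+(f_{12}-f_{21})^2\ge c^2 .
\]
The result follows from Lemma~\ref{lem:tail}.

\subsubsection*{Proof of part~(iii)}

Let $Z$ be as in Lemma~\ref{lem:gen}. By the definition of $\rho$,
$\|R_G\|_F^2\le\rho^2\|w\|^2$. So there is an observation $i$ with
$w_i\neq0$ for which column $i$ of $R_G$ has norm at most $\rho|w_i|$.
This yields a vector $u^1$, supported on one observation, with
$w^\top u^1=1$ and $\|R_Gu^1\|\le\rho$. In the same way, we obtain $u^2$
with $w^\top u^2=1$ and $\|R_Hu^2\|\le\rho$.

By Lemma~\ref{lem:F}(a) and \eqref{read}, we can alter $u^1$ within its
row cluster so that $R_Hu^1$ takes any value while $w^\top u^1$ and
$R_Gu^1$ stay the same. We can likewise alter $u^2$ within its column
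cluster so that, of these three quantities, only $R_Gu^2$ changes. We may
therefore assume that $R_Hu^1=-R_Hu^2$ and $R_Gu^2=-R_Gu^1$.

Next, fix an intersection $gh$. The nonzero vector $d_{gh}$ cannot be
parallel to both $d_g$ and $d_h$. By symmetry, suppose that it is not
parallel to $d_h$. Choose $s_{gh}$ orthogonal to $d_h$ but not to
$d_{gh}$. For two other column clusters $h'$ and $h''$, choose
$s_{gh'}\perp d_{h'}$ and $s_{gh''}\perp d_{h''}$ so that the three
vectors sum to zero, and set all other elements of $s$ to zero. By
\eqref{read}, the vector $u^3=u(s)$ is annihilated by $w^\top$, $R_G$,
and $R_H$, but not by $w^{(gh)\top}$.

Let $u=\xi_1u^1+\xi_2u^2+t\xi_3u^3$, where the $\xi_i$ are independent
standard normals. Each $u^i$ is supported on one cluster, so
$\Omega\in\cC$. For every $t$,
\[
\hat\theta-\theta=\xi_1+\xi_2,\qquad
\max\{\hat V_G,\hat V_H\}\le\rho^2(\xi_1-\xi_2)^2 .
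\]
As $t\to\infty$, $\hat V_I\to\infty$ almost surely. Hence
$\Pr(\hat V^{(3)}<0)\to1$, which gives the size of the three-term test.
On that event, $\hat V^{(\max)}=\max\{\hat V_G,\hat V_H\}$. The lower
bound follows because $(\xi_1+\xi_2)/(\xi_1-\xi_2)$ is standard Cauchy.
\qed

\section{Proof of Theorem~\ref{th:conv}}
\label{app:conv}

\subsubsection*{Proof of part~(i)}

We first find a correlation matrix $\Phi$ with $\Phi L_G=0$ and
$\|\Phi\|\le(1-\ell)^{-2}$. The construction is that of \citet{SCPW}. Let
$P$ project onto $\col(L_G)$, and let
$\Phi=(\Id-P)\,{\rm diag}(t)\,(\Id-P)$. Its diagonal elements equal one
if and only if
\[
t_g=\Big(1-\sum_{g'\ne g}P_{gg'}^2t_{g'}\Big)\Big/(1-P_{gg})^2
\qquad\text{for all }g .
\]
Since $\sum_{g'\neq g}P_{gg'}^2=P_{gg}(1-P_{gg})\le\ell(1-\ell)
\le(1-\ell)^2$, the right-hand side maps the cube $[0,(1-\ell)^{-2}]^G$
into itself. Brouwer's theorem gives a solution in that cube, and the
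resulting $\Phi$ has the required properties. Let $\Xi$ be the
corresponding matrix for $L_H$.

Put $r_{gh}=w_{gh}^\top u_{gh}$, and let $r_G$ and $r_H$ be the vectors
of row and column totals. Every term in
\[
\sum_{g,g',h,h'}(1-\Phi_{gg'})(1-\Xi_{hh'})\,\E(r_{gh}r_{g'h'})
\]
is zero when $\Omega\in\cU$. Expanding the sum, and using the fact that
$\Phi\otimes\Xi$ is positive semidefinite, we find that
$V\le\E(r_G^\top\Phi r_G)+\E(r_H^\top\Xi r_H)$. The vector $\hat r_G$
with elements $w_g^\top\hat u_g$ differs from $r_G$ by an element of
$\col(L_G)$. Thus
$r_G^\top\Phi r_G=\hat r_G^\top\Phi\hat r_G\le(1-\ell)^{-2}\|\hat r_G\|^2$,
and similarly for $r_H$. Adding the two bounds proves the result.

\subsubsection*{Proof of part~(ii)}

Take $X=Z$, $G=H=4$, and $N_{gh}=3$. Choose small symmetric matrices
$C_1,\dots,C_4$ that sum to zero and for which $C_1a$, $C_2a$, and $C_3a$
are linearly independent. Choose $X$ so that
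$X_{gh}^\top X_{gh}=\Id+C_g+C_h$. Then $L_G$ has rows
$a^\top(\Id+C_g)/4$ and so has rank three, as does $L_H$. Now replicate
every row cluster and every column cluster $m$ times. Each row of $L_G$
and $L_H$ then appears $m$ times, so that $\ell\le1/m$. Since both
matrices have full column rank, $\ell$ is continuous in $X$ at this
design. For $m>1/\varepsilon$, it follows that $\ell<\varepsilon$ on an
open set, and Theorem~\ref{th:fail} applies to almost every point of that
set. \qed

\section{Proof of Theorem~\ref{th:new}}
\label{app:new}

We first verify the sufficient condition stated after
Assumption~\ref{as:split}. If $\bar Mx=0$, then $M_*x=0$ for every split
with positive weight. The split with all signs positive gives
$x=X\gamma_0$, and the other one gives
$x=S_GX\gamma_1+S_HX\gamma_2+S_IX\gamma_3$. Estimability on the quadrant
with signs $(\epsilon,\delta)$ implies that
$a^\top(\gamma_0-\epsilon\gamma_1-\delta\gamma_2-\epsilon\delta\gamma_3)=0$.
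Summing over the four quadrants gives $w^\top x=a^\top\gamma_0=0$. Hence
$w\in\col(\bar M)$.

\subsubsection*{Proof of parts~(i)--(iii)}

By construction, $v_*^\top S_JX=0$, so that
$v_*^\top S_Jy=v_*^\top S_Ju$. By Assumption~\ref{as:split},
$\E^*(v_*)=\bar M\bar M^+w=w$. Identity \eqref{ident} now gives
\[
\E(\tilde V^{(3)})=\E^*(v_*^\top\Omega v_*)
=V+\E^*\big((v_*-w)^\top\Omega(v_*-w)\big),
\]
which proves part~(i).

The estimator $\tilde V^{(2)}$ is a positive semidefinite quadratic form
in $u$ with expectation at least $V$. After normalizing $V=1$,
Lemma~\ref{lem:tail} applies to $c^2\tilde V^{(2)}$ with
$\sigma_1\ge c^2$. Since $2\tilde V^{(\max)}\ge\tilde V^{(2)}$, this
proves part~(ii).

When all splits are equally likely, $V_J^\circ=\E^*((w^\top S_Ju)^2)$.
For each split, the Cauchy--Schwarz inequality gives
\[
\E\big|(v_*^\top S_Ju)^2-(w^\top S_Ju)^2\big|
\le\|\Omega\|\big(2\|w\|\|v_*-w\|+\|v_*-w\|^2\big).
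\]
Averaging over splits proves part~(iii).

\subsubsection*{Proof of part~(iv)}

Let $X_0$ contain the fixed-effect dummies, and let $\Pi$ project onto
$\col[S_GX_0\;\;S_HX_0\;\;S_IX_0]$. If there are no fixed effects, set
$\Pi=0$. The range of $\Pi$ is spanned by the row and column dummies
restricted to each quadrant. It therefore contains $\col(X_0)$, and $\Pi$
commutes with every $S_J$. We claim that, for every unit vector
$x\perp X_0$,
\begin{equation}
\label{FE}
\E^*\|\Pi x\|^2\le\eta_0 .
\end{equation}

To see this, let $\bar x$ be the $G\times H$ array of intersection totals
of $x$. Its rows and columns sum to zero, and
$\|\bar x\|_F^2\le\max N_{gh}$. Let $P_\epsilon$ and $P_\delta$ project
onto the spans of $\{\iota,\epsilon\}$ in $\R^G$ and $\{\iota,\delta\}$
in $\R^H$. A vector in the range of $\Pi$ is constant within
intersections, and its array of values $f$ satisfies
$(\Id-P_\epsilon)f(\Id-P_\delta)=0$. Its inner product with $x$ is
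$\sum_{g,h}f_{gh}\bar x_{gh}$, and its squared norm is at least
$\|f\|_F^2\min N_{gh}$. Maximizing over $f$ gives
\[
\|\Pi x\|^2\le
\big(\|P_\epsilon\bar x\|_F^2+\|\bar xP_\delta\|_F^2\big)\big/\min N_{gh}.
\]
By permutation invariance, the restriction of $\E^*(P_\epsilon)$ to
$\iota^\perp$ is a multiple of the identity. Its trace is at most one, so
the multiple is at most $1/(G-1)$. The same argument applies to
$P_\delta$, and \eqref{FE} follows.

Now let $W_0=[S_GU\;\;S_HU\;\;S_IU]$ and $W=(\Id-\Pi)W_0$. Then
$\Id-M_*=\Pi+P_W$, where $P_W$ projects onto $\col(W)$. Applying the
inequality $1\le2t+(1-t)^2$ to the squared singular values of $W$ gives
\[
x^\top P_Wx\le2\|W^\top x\|^2+\|W^\top W-\Id\|^2 .
\]
Since $\|W_0\|^2\le3$, $\|\Pi W_0\|^2\le3\|\Pi U\|^2$, and
$\|\Pi U\|\le1$, we have
\begin{align*}
\|W^\top x\|^2&\le2\|W_0^\top x\|^2+6\|\Pi x\|^2,\\
\|W^\top W-\Id\|^2&\le2\|W_0^\top W_0-\Id\|_F^2+18\|\Pi U\|_F^2 .
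\end{align*}
For each $J$, the signs of distinct clusters or intersections $j$ are
uncorrelated. Hence
\[
\E^*\|U^\top S_Jx\|^2=\sum_j\|U_j^\top x_j\|^2\le\lambda,\qquad
\E^*\|U^\top S_JU\|_F^2=\sum_j\|U_j^\top U_j\|_F^2\le p\lambda .
\]
The matrix $W_0^\top W_0-\Id$ has six nonzero blocks, each of the form
$U^\top S_JU$. Combining these bounds with \eqref{FE}, applied to $x$ and
to the columns of $U$, we obtain
\[
x^\top(\Id-\bar M)x\le\eta_0+12(\lambda+\eta_0)+12p\lambda+18p\eta_0\le\eta .
\]
Thus $\bar M$ annihilates $\col(X_0)$, and its eigenvalues on the
orthogonal complement are at least $1-\eta$. That complement contains
$w$. It follows that $w\in\col(\bar M)$ and
$w^\top\bar M^+w\le\|w\|^2/(1-\eta)$. \qed

\end{document}
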